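\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem,parskip,float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\bfth}{\boldsymbol{\theta}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Eopt}{E^{\mathrm{opt}}_m}
\newcommand{\Eev}{E^{\mathrm{even}}_m}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\textbf{Empirical Entropy and the Optimal Cost of\\
Fair Sampling from a Countable Alphabet}}
\author{Claude}
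\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair sampler turns independent draws from an unknown distribution $\bfpi$ into an exactly uniform choice among $m$ outcomes. It needs at least $\log m/H(\bfpi)$ draws on average. In his study of the Bernard--Letac sampler, Gravel asked what replaces this bound when the entropy is infinite. We show that for every non-degenerate source on a countable alphabet, the optimal cost is asymptotic to $\log m/\sum_i\pi_i\min\{\log(1/\pi_i),\log\log m\}$. For finite entropy we determine the optimal redundancy, up to a factor $1+o(1)$ and an additive $O(\log\log m)$. We do so both for all samplers and for even samplers, a class that contains the Bernard--Letac construction. When $\pi_i\sim Ci^{-\gamma}$ with $\gamma>1$, the optimal redundancy has order $(\log m)^{1/\gamma}$ with an explicit constant, and the best even sampler wastes asymptotically $\gamma$ times as much. One family of samplers meets our estimate of the optimum on all non-degenerate sources with $\sum_i\pi_i\log i<\infty$. By Ramsey's theorem, no family meets it on all relabellings of a power law.
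\end{abstract}

\section{Introduction and Background}
\label{sec:intro}

How many draws from an unknown source of independent and identically distributed (i.i.d.) letters does it take to choose one of $m$ outcomes with exactly equal probabilities? No other randomness is available, and the choice has to be fair for every law that is not concentrated on one letter.

Von Neumann~\cite{vn} gave such a procedure for a coin and two outcomes. Hoeffding and Simons~\cite{hs} found faster ones and singled out the \emph{even} procedures, which share the stopping words with given letter counts equally among the outcomes. Bernard and Letac~\cite{bl} constructed an even procedure for every $m$ and every countable alphabet.

Gravel~\cite{gravel} recently analyzed their construction in terms of entropy. His benchmark is the inequality $E(T)\ge\log m/H(\bfpi)$ for the number $T$ of draws, which he proves is always strict. The inequality says nothing when $H(\bfpi)=\infty$, and his Open Problem~P6 asks for a replacement. This paper shows how far the bound can be raised on a countable alphabet. We (1)~show that empirical entropy is a barrier on each input sequence and construct a sampler that nearly reaches it (Section~\ref{sec:algorithms}); (2)~solve Problem~P6 and estimate the second-order term for finite entropy (Section~\ref{sec:complexity}); and (3)~prove that a fixed family of samplers must pay for not knowing how the letters are named (Section~\ref{sec:ramsey}). Cost always means the number of draws. We make no claim about running time.

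\subsection*{Main results}

The alphabet is $I=\{1,2,\dots\}$ and logarithms are natural. A source $\bfpi=(\pi_i)_{i\in I}$ is \emph{non-degenerate} if all $\pi_i<1$. A \emph{fair sampler} is a stopping time $T$ for the draws $a_1,a_2,\dots$, with an output $J$ determined by $a_1,\dots,a_T$, such that $P(T<\infty,\,J=j)=1/m$ for $1\le j\le m$ and every non-degenerate source. A word on which it halts is a \emph{stopping word}, and the output is the \emph{label} of that word. The sampler is \emph{even} if, among the stopping words with any given letter counts, all $m$ labels occur equally often.

Let $\Eopt(\bfpi)$ and $\Eev(\bfpi)$ be the infima of $E(T)$ under $\bfpi$ over all fair samplers and over the even ones. A sampler in these infima may be tuned to $\bfpi$, but it must be fair for all non-degenerate sources. Asymptotic statements refer to a fixed $\bfpi$, on which the implied constants may depend.

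The first theorem answers Problem~P6 in terms of the \emph{truncated entropy}
\[
 H^{[u]}(\bfpi)=\sum_i\pi_i\min\{\log(1/\pi_i),\,\log u\},\qquad u\ge1 .
\]

\begin{mainthm}\label{thm:A}
Let $\bfpi$ be non-degenerate, with finite or infinite entropy. For $m\ge3$, every fair sampler satisfies
\[
 E(T)\ \ge\ \frac{\log m}{H^{[\log m]}(\bfpi)+1+\log2}\,.
\]
Moreover $\Eopt(\bfpi)\sim\Eev(\bfpi)\sim\log m/H^{[\log m]}(\bfpi)$ as $m\to\infty$.
\end{mainthm}

The second theorem concerns individual input sequences. Let $S_s$ be the vector of letter counts after $s$ draws, and let $\sigma(u)$ be the first time $s$ at which the total empirical entropy $s\,H(S_s/s)$ is at least $u$.

\begin{mainthm}\label{thm:B}
Every fair sampler has $T\ge\sigma(\log m)$ on every input sequence. Conversely, let $m\ge16$ and $M\ge2$ be integers, and put $u=\log m+16\log\log m+\log\log(M+1)$. There is a fair sampler such that, for every non-degenerate $\bfpi$,
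\[
 E\bigl(T-\sigma(u)\bigm|a_1,\dots,a_{\sigma(u)}\bigr)\ \le\ \frac{8}{1-\sum_i\pi_i^2}
\]
on the event that $\sigma(u)\le(\log m)^2$ and none of $a_1,\dots,a_{\sigma(u)}$ exceeds $M$.
\end{mainthm}

The third theorem estimates the \emph{redundancy} $H(\bfpi)E(T)-\log m$. Let $h(\lambda)$ be the entropy of the Poisson law of mean $\lambda$, and put $\HH(t)=\sum_ih(t\pi_i)$. This is the entropy of the letter counts in a sample of Poisson size with mean $t$.

\begin{mainthm}\label{thm:C}
Let $\bfpi$ be non-degenerate with $H(\bfpi)<\infty$, and put $t=\log m/H(\bfpi)$. As $m\to\infty$,
\begin{align}
 H(\bfpi)\,\Eopt(\bfpi)-\log m&=(1+o(1))\,t\,\HH'(t)+O(\log\log m),\label{eq:opt}\\
 H(\bfpi)\,\Eev(\bfpi)-\log m&=(1+o(1))\,\HH(t)+O(\log\log m).\label{eq:even}
\end{align}
One family of samplers, chosen independently of $\bfpi$, has the redundancy~\eqref{eq:opt} for all such sources with $\sum_i\pi_i\log i<\infty$. If $\pi_i\sim Ci^{-\gamma}$ with $C>0$ and $\gamma>1$, then \eqref{eq:opt} and \eqref{eq:even} are asymptotic to
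\[
 A\,(Ct)^{1/\gamma}\quad\text{and}\quad\gamma A\,(Ct)^{1/\gamma}
 \quad\text{respectively, where}\quad A=\frac1\gamma\int_0^\infty h(y^{-\gamma})\,dy .
\]
\end{mainthm}

On a power law, then, any variant of the Bernard--Letac construction that still splits the paths to each stopping state equally wastes at least $\gamma-o(1)$ times the optimum. For finite support or geometric tails, the error term in~\eqref{eq:opt} absorbs the main term, and the formula gives only $O(\log\log m)$.

The fourth theorem shows that the hypothesis $\sum_i\pi_i\log i<\infty$ cannot simply be dropped. For an injection $\phi\colon I\to I$, let $\bfpi^\phi$ give mass $\pi_i$ to the letter $\phi(i)$. This changes neither $H$ nor $\HH$.

\begin{mainthm}\label{thm:D}
Let $\pi_i\sim Ci^{-\gamma}$ with $C>0$ and $\gamma>1$, and let $t$ and $A$ be as in Theorem~\ref{thm:C}.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every family of fair samplers, one for each $m$, there is an increasing injection $\phi$ such that the redundancy on $\bfpi^\phi$ is at least $\bigl(A+\frac1{10(\gamma-1)}-o(1)\bigr)(Ct)^{1/\gamma}$.
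\item One family, chosen independently of $\bfpi$, has redundancy at most $(A'+o(1))(Ct)^{1/\gamma}$ on $\bfpi^\phi$ for every injection $\phi$. Here $A'\le A+\frac3{\gamma-1}$ and $A'<\gamma A$.
\end{enumerate}
\end{mainthm}

\subsection*{Related work}

On finite alphabets the entropy bound is attainable to first order; see Elias~\cite{elias} and, for a fixed number of outcomes, Zhou and Bruck~\cite{zb}. The closest predecessor of Theorem~\ref{thm:C} is the work of Seroussi and Weinberger~\cite{sw} on finite-memory sources over finite alphabets. They require a uniform output at every truncation level, which in the i.i.d.\ case amounts to evenness. Under that requirement they find the optimal cost within an additive constant, with a second-order term proportional to $\log\log m$. Algorithm~\ref{alg:greedy} below is the greedy even procedure of~\cite{hs,sw}; only its analysis on infinite alphabets is new. It is known that dropping evenness can save draws for a coin, and that no procedure is best for all biases at once~\cite{hs,stw}.

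Several tools are borrowed. The maximum-likelihood argument of Lemma~\ref{lem:barrier} appears in Gravel's proof of strictness \cite[Proposition~3.12]{gravel}. Finding a hash function by a union bound over a small class of sources is standard in extractor theory~\cite{tv}. Completing an underestimate to an exact law is the principle behind Bernoulli factories~\cite{ko,np}. Bounded differences were applied to empirical entropy by Antos and Kontoyiannis~\cite{ak}. The Poisson sums of Section~\ref{sec:complexity} are of the kind studied by Karlin~\cite{karlin}, and in the context of entropy estimation by Paninski~\cite{paninski}. The formula for $h'$ is known; see~\cite{aly}. The use of Ramsey's theorem to make an algorithm depend only on comparisons follows Yao~\cite{yao}.

\subsection*{Notation and background}

We write $\Lambda=\log m$, $H=H(\bfpi)$ and $H^{[u]}=H^{[u]}(\bfpi)$. For a count vector $x=(x_i)$ put $\abs x=\sum_ix_i$, $\bfth^x=\prod_i\theta_i^{x_i}$, and
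\[
 c(x)=\frac{\abs x!}{\prod_ix_i!},\qquad
 \Hh(x)=\abs x\log\abs x-\sum_ix_i\log x_i=-\log\max_{\bfth}\bfth^x .
\]
The maximum is over all distributions and is attained at $x/\abs x$. Adding one letter to $x$ raises each of $\Hh(x)$ and $\log c(x)$ by an amount in
\begin{equation}\label{eq:increment}
 [\,0,\ 1+\log(\abs x+1)\,].
\end{equation}
For $\Hh$ this holds because $(k+1)\log(k+1)-k\log k$ is nonnegative, increasing in $k$, and at most $1+\log(k+1)$.

For $k\ge1$ let $r(k)=\log k!-k\log k+k$ and $\iota(k)=1/k$, and set $r(0)=\iota(0)=0$. Stirling's bounds give $r(k)=\frac12\log k+O(1)$ and
\[
 \iota(k)\le1\le r(k)\le1+\tfrac12\log k\le\sqrt k\qquad(k\ge1).
\]
For $f\in\{0,\iota,r\}$ put $G_f(x)=\Hh(x)-\sum_if(x_i)$. Then
\begin{equation}\label{eq:logc}
 G_r(x)+r(\abs x)=\log c(x)\le\Hh(x),
\end{equation}
where the inequality comes from $c(x)\bfth^x\le1$. Consequently
\[
 \sigma(u)=\min\{s:\Hh(S_s)\ge u\}\ \le\ \sigma_c(u):=\min\{s:\log c(S_s)\ge u\}.
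\]

A sampler can obtain a fair bit by reading pairs of fresh letters until they differ and reporting which is larger. This takes $\omega=2/(1-\sum_i\pi_i^2)\ge2$ draws on average. By the strong Markov property, we may therefore describe a sampler as reading a sequence of \emph{main letters} and an independent sequence of fair bits, at an expected price of $\omega$ draws per bit. A known law on $m$ points can be sampled with at most $\log_2m+2$ bits on average, and a known law on two points with at most $2$~\cite{ky}.

\section{The Algorithms}
\label{sec:algorithms}

We begin with the two barriers that the algorithms will approach.

\begin{lemma}\label{lem:barrier}
Every fair sampler has $T\ge\sigma(\Lambda)$. Every even one has $T\ge\sigma_c(\Lambda)$.
\end{lemma}

\begin{proof}
Let a stopping word have counts $x$ and label $j$. Then $\bfth^x\le P_{\bfth}(J=j)=1/m$ for all non-degenerate $\bfth$, and by continuity for all $\bfth$. Hence $\Hh(x)\ge\Lambda$. If the sampler is even, every label occurs on some word with counts $x$, so $c(x)\ge m$.
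\end{proof}

The first algorithm stops as many words as evenness permits.

\begin{algorithm}[H]
\caption{Greedy Even Sampling \cite{hs,sw}}
\label{alg:greedy}
\begin{algorithmic}[1]
\Require $m\ge2$ and access to the source
\Ensure A uniform $J\in\{1,\dots,m\}$
\For{$s=1,2,\dots$}
 \State Draw $a_s$
 \State List lexicographically the words with counts $S_s$ that have not stopped earlier
 \State Let $K$ be the length of the list and $k\in\{0,\dots,K-1\}$ the rank of $a_1\cdots a_s$
 \State \textbf{if} $k<m\lfloor K/m\rfloor$ \textbf{then return} $1+(k\bmod m)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Algorithm~\ref{alg:greedy} is an even fair sampler, and
\[
 E(T)\le\int_0^\infty e^{-v}\,E\,\sigma_c(\Lambda+v)\,dv .
\]
\end{proposition}

\begin{proof}
Fewer than $m$ words with any given counts survive step $s$. Thus
\[
 P(T>s)\le E\min\{1,m/c(S_s)\}=\int_0^\infty e^{-v}P\bigl(\sigma_c(\Lambda+v)>s\bigr)\,dv .
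\]
Summing over $s\ge0$ gives the bound. Once two different letters have appeared we have $c(S_s)\ge s$, so $P(T>s)\to0$. The sampler is even by construction, and hence fair.
\end{proof}

To stop before $\sigma_c(\Lambda)$, a sampler must also use the randomness in the counts. The second algorithm hashes the word it has read, and repairs the bias of the hash on a rare event. We first reduce to finitely many words.

A \emph{view} is one of the following two maps $V$ from words to words.
\begin{itemize}
\item The \emph{truncated view} replaces every letter above $M$ by $M+1$. Here we put $Z=M+1$.
\item The \emph{order view} replaces the smallest letter of the word by $1$, the second smallest by $2$, and so on. Here we put $Z=2$.
\end{itemize}
Both maps commute with permutations of positions, and corresponding prefixes of $w$ and $V(w)$ have the same view. Write $V_s=V(a_1\cdots a_s)$ for the view of the first $s$ main letters.

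\begin{definition}
A stopping time $\tau$, possibly infinite, is \emph{$u$-safe} for $V$ if each event $\{\tau=s\}$ is determined by $V_s$, and $\sup_{\bfth}P_{\bfth}(V_s=v)\le e^{-u}$ for every value $v$ of $V_s$ at which $\tau=s$. The supremum is over all distributions on $I$.
\end{definition}

Let $m\ge16$, $n=\lceil\Lambda^2\rceil$ and $N=n^2$. Since $\Lambda>2.7$, we have
\begin{equation}\label{eq:params}
 \log_2m+2\le N\qquad\text{and}\qquad12N^3\le\Lambda^{16}.
\end{equation}
Let $Y$ be the count vector of $V_N$. It takes at most $Z^N$ values; for the order view these are the compositions of $N$. By exchangeability, given $Y=y$ the word $V_N$ is uniform among the words with counts $y$. So the conditional law $P_y$ of $(V_1,\dots,V_N)$ does not depend on the source.

Given a $u$-safe $\tau$, let $\mathcal V$ be the finite set of values of $V_\tau$ on $\{\tau\le n\}$. For a map $F\colon\mathcal V\to\{1,\dots,m\}$ put
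\[
 p_j(y)=(1-1/N)\,P_y\bigl(\tau\le n,\ F(V_\tau)=j\bigr).
\]
The next lemma provides a map that overfills no outcome.

\begin{lemma}\label{lem:hash}
If $\tau$ is $u$-safe and $u\ge\Lambda+16\log\Lambda+\log\log Z$, then some $F$ satisfies $p_j(y)\le1/m$ for all $j$ and $y$.
\end{lemma}

\begin{proof}
Under $P_y$, the word $V_s$ is the view of $s$ balls drawn without replacement from an urn with contents $y$. Drawing with replacement gives i.i.d.\ letters of law $y/N$. For $s\le n$ it repeats no ball with probability at least $1-s^2/(2N)\ge1/2$. Hence $P_y(V_s=v)\le2e^{-u}$ for every $v\in\mathcal V$ of length $s$.

Choose the values of $F$ independently and uniformly. For fixed $y$ and $j$, the quantity $P_y(\tau\le n,F(V_\tau)=j)$ is a sum of independent variables in $[0,2e^{-u}]$, one for each $v\in\mathcal V$, with total mean at most $1/m$. By the Chernoff bound, it exceeds $(1+1/N)/m$ with probability at most
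\[
 \exp\Bigl(-\frac{e^u}{6mN^2}\Bigr)\le Z^{-2N},
\]
where we used~\eqref{eq:params}. There are at most $mZ^N<Z^{2N}$ pairs $(j,y)$, so some $F$ avoids all these events. For that $F$ we have $p_j(y)\le(1-N^{-2})/m$.
\end{proof}

\begin{algorithm}[H]
\caption{Hashing with Exact Correction}
\label{alg:hash}
\begin{algorithmic}[1]
\Require $m\ge16$; a view $V$, a rule $\tau$ and a map $F$ as in Lemma~\ref{lem:hash}
\Ensure A uniform $J\in\{1,\dots,m\}$
\State Read main letters up to time $\min(\tau,n)$
\If{$\tau\le n$}
 \State Using fair bits, \textbf{return} $F(V_\tau)$ with probability $1-1/N$\label{line:early}
\EndIf
\State Read main letters up to time $N$ and compute $y=Y$
\State Using fair bits, \textbf{return} $j$ with probability $\bigl(\frac1m-p_j(y)\bigr)\big/\bigl(1-\sum_kp_k(y)\bigr)$\label{line:late}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hash}
Algorithm~\ref{alg:hash} is a fair sampler. Given the letters read in line~1, the expected number of further draws is at most $4\omega$ if $\tau\le n$, and at most $2\omega N$ otherwise. In particular
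\begin{equation}\label{eq:hashcost}
 E(T)\le E\bigl(\tau\,\mathbf 1[\tau\le n]\bigr)+4\omega+3\omega N\,P(\tau>n).
\end{equation}
\end{theorem}

\begin{proof}
Line~\ref{line:late} describes a probability law, by Lemma~\ref{lem:hash} and because $\sum_kp_k(y)<1$. Regard all $N$ main letters as drawn in advance, whether or not they are read, and condition on $Y=y$. Line~\ref{line:early} returns $j$ with probability $p_j(y)$. Line~\ref{line:late} is reached with probability $1-\sum_kp_k(y)$, so it contributes $1/m-p_j(y)$. The total is $1/m$.

By~\eqref{eq:params}, the last two lines cost at most $N+\omega N\le2\omega N$ draws on average. If $\tau\le n$, line~\ref{line:early} costs at most $2\omega$, and the last two lines are reached with probability $1/N$.
\end{proof}

The truncated view now gives the second main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The first assertion is Lemma~\ref{lem:barrier}. For the second, let $\tau=\sigma(u)$ if no letter up to that time exceeds $M$, and $\tau=\infty$ otherwise. A word with counts $x$ and no letter above $M$ is the only word with its truncated view, and it has probability at most $e^{-\Hh(x)}$ under every source. So $\tau$ is $u$-safe, and Theorem~\ref{thm:hash} applies. No bit is requested during line~1, so the letters read there are the first draws of the source.
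\end{proof}

The order view needs no bound on the letters. The following lemma limits the information it loses.

\begin{lemma}\label{lem:order}
Let $V$ be the order view, and let $w$ be a word of length $s$ with counts $x$. For every distribution $\bfth$,
\[
 P_{\bfth}\bigl(V_s=V(w)\bigr)\le\exp\bigl(-\max\{\log c(x),\,G_\iota(x)\}\bigr).
\]
\end{lemma}

\begin{proof}
Call the probability $q$, and let $k_1,\dots,k_d$ be the nonzero entries of $x$, in order. The $c(x)$ rearrangements of $w$ have distinct, equally likely views. Hence $c(x)q$ is the probability that the nonzero entries of $S_s$ read $k_1,\dots,k_d$. In particular $q\le1/c(x)$.

Let $X_i$ be independent Poisson variables with means $s\theta_i$. Their sum equals $s$ with probability $e^{-r(s)}$, and conditionally on this event they have the law of $S_s$. Reveal them in order. Given the past and the index of the next nonzero variable, its value is Poisson conditioned to be positive. Therefore
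\[
 e^{-r(s)}c(x)\,q\le\prod_{j=1}^dz(k_j),\qquad z(k)=\sup_{\lambda>0}\frac{\lambda^k}{k!\,(e^\lambda-1)} .
\]
By~\eqref{eq:logc}, it remains to show that $z(k)\le e^{-r(k)+1/k}$. For $k=1$ this says $z(1)\le1$. For $k\ge2$, the inequality $e^\lambda-1\ge\lambda e^{\lambda/2}$ gives
\[
 \frac{\lambda^k}{e^\lambda-1}=\lambda^ke^{-\lambda}+\frac{\lambda^ke^{-\lambda}}{e^\lambda-1}
 \le\lambda^ke^{-\lambda}+\lambda^{k-1}e^{-3\lambda/2}.
\]
Maximizing the two terms separately, we obtain
\[
 z(k)\le e^{-r(k)}\Bigl(1+\frac ek\Bigl(\frac{2(k-1)}{3k}\Bigr)^{k-1}\Bigr)
 \le e^{-r(k)}\Bigl(1+\frac e{3k}\Bigr)\le e^{-r(k)+1/k}.\qedhere
\]
\end{proof}

With $u=\Lambda+16\log\Lambda$, the rule
\begin{equation}\label{eq:comparison}
 \tau=\min\bigl\{s:\max\{\log c(S_s),G_\iota(S_s)\}\ge u\bigr\}
\end{equation}
is therefore $u$-safe for the order view. We call the resulting instance of Algorithm~\ref{alg:hash} the \emph{comparison sampler}.

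\section{Complexity and Entropy}
\label{sec:complexity}

The costs are now governed by the passage times $\sigma$ and $\sigma_c$. Fix a non-degenerate $\bfpi$. The first lemma finds the mean growth of the two processes that define them.

\begin{lemma}\label{lem:mean}
If $1\le\abs x\le u$, then
\begin{equation}\label{eq:cap}
 \Hh(x)\le\sum_ix_i\bigl(\log2+\min\{\log(1/\pi_i),\log u\}\bigr).
\end{equation}
Moreover $E\,\Hh(S_s)\sim E\log c(S_s)\sim sH^{[s]}$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Take $\bfth=\frac12(\bfpi+x/\abs x)$. Whenever $x_i\ge1$ we have $\theta_i\ge\frac12\max\{\pi_i,1/u\}$, and $\Hh(x)\le-\log\bfth^x$ gives~\eqref{eq:cap}.

Next, $\Hh(S_s)=\sum_{k\le s}\log\bigl(s/S_s(a_k)\bigr)$, where $S_s(i)$ is the count of the letter $i$. Given $a_k=i$, this count has mean $1+(s-1)\pi_i$. By Jensen's inequality,
\[
 \frac{E\,\Hh(S_s)}s\ \ge\ \sum_i\pi_i\log\frac1{\pi_i+(1-\pi_i)/s}\ \ge\ H^{[s]}-\log2 .
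\]
If $H=\infty$, then $H^{[s]}\to\infty$, and this bound together with~\eqref{eq:cap} gives $E\,\Hh(S_s)\sim sH^{[s]}$. If $H<\infty$, the middle sum and $H^{[s]}$ both increase to $H$, while $E\,\Hh(S_s)\le-E\log\bfpi^{S_s}=sH$. The same conclusion follows.

Finally, \eqref{eq:logc} and $r(k)\le\sqrt k\le k$ give
\[
 0\le\frac{E\,\Hh(S_s)-E\log c(S_s)}s\le\sum_i\min\bigl\{\pi_i,\sqrt{\pi_i/s}\bigr\},
\]
which tends to $0$ by dominated convergence.
\end{proof}

Both passage times are concentrated, with no moment assumption on the source.

\begin{lemma}\label{lem:conc}
Put $t_u=u/H^{[u]}$. For each $\eta\in(0,1)$ and all large $u$,
\[
 P\bigl(\sigma(u)<(1-\eta)t_u\bigr)\le e^{-\sqrt u},\qquad
 P\bigl(\sigma_c(u)>(1+\eta)t_u\bigr)\le e^{-\sqrt u},
\]
and $E\bigl(\sigma_c(u)-(1+\eta)t_u\bigr)^+\le1/u$. Hence $E\,\sigma(u)\sim E\,\sigma_c(u)\sim t_u$.
\end{lemma}

\begin{proof}
We have $u/\log u\le t_u=O(u)$. Let $s=\lfloor(1\pm\eta)t_u\rfloor$. Then $H^{[s]}\sim H^{[u]}$. This is clear if $H<\infty$, and otherwise it follows from
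\[
 \abs{H^{[s]}-H^{[u]}}\le\abs{\log(u/s)}=\log H^{[u]}+O(1).
\]
By Lemma~\ref{lem:mean}, both $\Hh(S_s)$ and $\log c(S_s)$ have mean $(1\pm\eta+o(1))u$. By~\eqref{eq:increment}, changing one letter changes either by at most $1+\log s$. McDiarmid's inequality~\cite{mcd} bounds the probability of a deviation of $\eta u/2$ in a given direction by
\[
 \exp\Bigl(-\frac{\eta^2u^2}{2s(1+\log s)^2}\Bigr)\le e^{-\sqrt u}.
\]
Both processes are nondecreasing, so the two probability bounds follow.

Now take $s=\lfloor(1+\eta)t_u\rfloor$. If $\sigma_c(u)>ks$, then each of $k$ independent blocks of length $s$ has $\log c<u$. Hence $E(\sigma_c(u)-s)^+\le s\sum_{k\ge1}e^{-k\sqrt u}\le1/u$. The last assertion follows from these bounds and $\sigma\le\sigma_c$.
\end{proof}

In particular $E\,\sigma_c(u)=O(u)$. Splitting the integral in Proposition~\ref{prop:greedy} at $v=\log\Lambda$, and using Lemma~\ref{lem:barrier}, we get
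\begin{equation}\label{eq:evensandwich}
 E\,\sigma_c(\Lambda)\le\Eev(\bfpi)\le E\,\sigma_c(\Lambda+\log\Lambda)+O(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\rho=\min(T,\lfloor\Lambda\rfloor)$. Lemma~\ref{lem:barrier}, inequality~\eqref{eq:cap} and Wald's identity give
\[
 \Lambda\,P(T\le\Lambda)\le E\,\Hh(S_\rho)\le E(T)\,\bigl(H^{[\Lambda]}+\log2\bigr).
\]
Adding $\Lambda\,P(T>\Lambda)\le E(T)$ proves the stated inequality. The asymptotic formula follows from $E\,\sigma(\Lambda)\le\Eopt\le\Eev$, the upper bound in~\eqref{eq:evensandwich}, and Lemma~\ref{lem:conc}.
\end{proof}

\subsection*{The second-order term}

Assume from now on that $H<\infty$, and put $t=\Lambda/H$. Let $\psi(k,\lambda)=k\log(k/\lambda)-k+\lambda$, so that $0\le\psi(k,\lambda)\le(k-\lambda)^2/\lambda$. With $X_\lambda$ a Poisson variable of mean $\lambda$ and $f\in\{0,\iota,r\}$, define
\[
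 \beta_f(\lambda)=E\bigl[\psi(X_\lambda,\lambda)+f(X_\lambda)\bigr],\qquad
 b_f(t)=\sum_{i:\,\pi_i>0}\beta_f(t\pi_i).
\]
The functions $\beta_0<\beta_\iota<\beta_r$ are positive and continuous, and $\beta_0\le1$. Since $k\log k+f(k)\le k^2$, each equals $\lambda\log(1/\lambda)+O(\lambda)$ as $\lambda\to0$. Thus $b_f(t)$ is finite. The next lemma identifies these sums.

\begin{lemma}\label{lem:poisson}
We have $b_r(t)=\HH(t)$ and $b_0(t)=t\HH'(t)$. If $\pi_i\sim Ci^{-\gamma}$ with $\gamma>1$, then
\[
 b_f(t)\sim A_f\,(Ct)^{1/\gamma},\qquad A_f=\int_0^\infty\beta_f(y^{-\gamma})\,dy .
\]
Here $A_0=A$, $A_r=\gamma A$, $A_\iota<A_r$ and $A_\iota\le A+3/(\gamma-1)$.
\end{lemma}

\begin{proof}
Since $-\log P(X_\lambda=k)=\psi(k,\lambda)+r(k)$, we have $\beta_r=h$. Differentiating $h(\lambda)=\lambda-\lambda\log\lambda+E\log X_\lambda!$ gives
\[
 \lambda h'(\lambda)=\lambda E\log(X_\lambda+1)-\lambda\log\lambda
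 =E(X_\lambda\log X_\lambda)-\lambda\log\lambda=\beta_0(\lambda).
\]
Thus $h$ is increasing and dominates every $\beta_f$. The series $b_0$ therefore converges locally uniformly, which justifies differentiating $\HH$ term by term.

For a power law put $\nu=(Ct)^{1/\gamma}$. Then $b_f(t)/\nu=\int_0^\infty\beta_f(t\pi_{\lceil\nu y\rceil})\,dy$, with $\beta_f(0)=0$. The argument $t\pi_{\lceil\nu y\rceil}$ tends to $y^{-\gamma}$ and is at most $C'y^{-\gamma}$ for a constant $C'$. The function $h(C'y^{-\gamma})$ is integrable, because $h(\lambda)=O(\log\lambda)$ at infinity and $h(\lambda)\sim\lambda\log(1/\lambda)$ at zero. Dominated convergence gives the limit $A_f$. Integration by parts gives
\[
 A_r=\int_0^\infty h(y^{-\gamma})\,dy=\gamma\int_0^\infty y^{-\gamma}h'(y^{-\gamma})\,dy=\gamma A_0 .
\]
Finally, $\iota(k)\le\min\{k,2/(k+1)\}$ implies $E\,\iota(X_\lambda)\le\min\{\lambda,2/\lambda\}$. Hence
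\[
 A_\iota-A_0\le\int_0^12y^\gamma\,dy+\int_1^\infty y^{-\gamma}\,dy\le\frac3{\gamma-1}.\qedhere
\]
\end{proof}

The sums $b_f(t)$ can be much smaller than the fluctuations of the passage times. We therefore compute directly at a stopping time, one letter at a time.

\begin{lemma}\label{lem:occupancy}
For each $m$ let $\rho$ be a stopping time, and suppose that $\abs{\rho/t-1}$ is bounded by a deterministic quantity tending to $0$. Then, for $f\in\{0,\iota,r\}$,
\[
 H\,E(\rho)=E\,G_f(S_\rho)+(1+o(1))\,b_f(t)+O(1).
\]
\end{lemma}

\begin{proof}
For $\pi_i>0$ put $\lambda_i=t\pi_i$ and $W_i=\psi(S_\rho(i),\rho\pi_i)+f(S_\rho(i))\ge0$. Then $-\log\bfpi^{S_\rho}=G_f(S_\rho)+\sum_iW_i$, and the left side has mean $H\,E(\rho)$ by Wald's identity. Since $\sum_i\pi_i\beta_0(\lambda_i)\le1$, it suffices to show that
\begin{equation}\label{eq:uniform}
 E(W_i)\sim\beta_f(\lambda_i)-\pi_i\beta_0(\lambda_i)\qquad\text{uniformly in }i .
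\end{equation}
By compactness, it is enough to check~\eqref{eq:uniform} along sequences $m\to\infty$, $i=i(m)$, for which $\lambda=\lambda_i$ has a limit in $[0,\infty]$ and $\pi_i$ has a limit $p$. Note that $p<1$, and that $p=0$ unless $\lambda\to\infty$.

Put $X=S_\rho(i)$, $s=\lfloor t\rfloor$ and $Q_k=S_k(i)-k\pi_i$. For large $m$ we have $X\le S_{2s}(i)$, a binomial variable of mean at most $2\lambda$. Optional stopping gives
\[
 E(X)\sim\lambda,\qquad E(Q_\rho^2)\sim(1-p)\lambda,\qquad
 E(Q_\rho-Q_s)^2\le\pi_iE\abs{\rho-s}=o(\lambda).
\]

\emph{Rare letters, $\lambda\to0$.} Here $E(X^2)=O(\lambda)$, so $E(W_i)=E(X)\log(1/\lambda)+O(\lambda)$. Both sides of~\eqref{eq:uniform} are asymptotic to $\lambda\log(1/\lambda)$.

\emph{Intermediate letters, $\lambda\to\mu\in(0,\infty)$.} Here $\rho\pi_i\to\mu$ uniformly and $X-S_s(i)\to0$ in probability, so $X$ converges in law to $X_\mu$. Also $W_i=O(1+X^2)$, and $E(X^4)$ is bounded. Both sides tend to $\beta_f(\mu)>0$.

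\emph{Frequent letters, $\lambda\to\infty$.} The central limit theorem for $Q_s$ shows that $Q_\rho/\sqrt\lambda$ converges to a centered normal law of variance $1-p$. The second moments converge too, so $Q_\rho^2/\lambda$ is uniformly integrable. Recall that $\psi(k,\mu)\le(k-\mu)^2/\mu$, and that $\psi(k,\mu)=(1+o(1))(k-\mu)^2/(2\mu)$ as $k/\mu\to1$. It follows that $E\,\psi(X,\rho\pi_i)\to(1-p)/2$, and in the same way $\beta_0(\lambda)\to1/2$. This settles $f=0$.

Both $X/\lambda$ and $X_\lambda/\lambda$ tend to $1$ in probability. So $E\,\iota(X)$ and $E\,\iota(X_\lambda)$ tend to $0$, which settles $f=\iota$. Both $E\,r(X)$ and $E\,r(X_\lambda)$ are asymptotic to $\frac12\log\lambda$. The lower bound comes from the convergence in probability, and the upper bound from $r(k)\le1+\frac12\log(1+k)$ and Jensen's inequality. This settles $f=r$.
\end{proof}

Concentration extends the lemma to the passage times we need.

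\begin{proposition}\label{prop:passage}
Let $u=\Lambda+O(\log\Lambda)$, and let $\rho$ be a stopping time with $\sigma(u)\le\rho\le\sigma_c(u)$. There are stopping times $\rho'$ as in Lemma~\ref{lem:occupancy} such that $P(\rho\ne\rho')\le2e^{-\sqrt u}$ for large $m$ and, for $f\in\{0,\iota,r\}$,
\begin{equation}\label{eq:passage1}
 H\,E(\rho)=E\,G_f(S_{\rho'})+(1+o(1))\,b_f(t)+O(1).
\end{equation}
If $G_f(S_\rho)=u+O(\log\Lambda)$ uniformly on $\{\rho\le2t\}$, then
\begin{equation}\label{eq:passage2}
 H\,E(\rho)-\Lambda=(1+o(1))\,b_f(t)+O(\log\Lambda).
\end{equation}
\end{proposition}

\begin{proof}
Since $t_u\sim t$, the three bounds of Lemma~\ref{lem:conc} hold with $t$ in place of $t_u$ for every fixed $\eta$. Hence they hold for some $\eta=\eta(m)\to0$. Let $\rho'$ be the point of $[\lfloor(1-\eta)t\rfloor,\lceil(1+\eta)t\rceil]$ nearest to $\rho$. It is a stopping time, $P(\rho\ne\rho')\le2e^{-\sqrt u}$, and $E\abs{\rho-\rho'}=o(1)$. Lemma~\ref{lem:occupancy} gives~\eqref{eq:passage1}. As $G_f(S_{\rho'})=O(t\log t)$, the event $\{\rho\ne\rho'\}$ contributes $o(1)$ to its mean, and~\eqref{eq:passage2} follows.
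\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
By~\eqref{eq:increment} and~\eqref{eq:logc}, formula~\eqref{eq:passage2} applies to $\rho=\sigma(u)$ with $f=0$, and to $\rho=\sigma_c(u)$ with $f=r$. In view of Lemma~\ref{lem:poisson}, the second case and~\eqref{eq:evensandwich} prove~\eqref{eq:even}. The first case and Lemma~\ref{lem:barrier} prove the lower bound in~\eqref{eq:opt}.

For the upper bound, suppose first that $E\log a_1=\sum_i\pi_i\log i<\infty$. Take the sampler of Theorem~\ref{thm:B} with $M=\lceil\exp(\Lambda^6)\rceil$. It depends only on $m$, and it has $u=\Lambda+O(\log\Lambda)$. By Lemma~\ref{lem:conc} and Markov's inequality,
\[
 P(\tau>n)\le P\bigl(\sigma(u)>n\bigr)+n\,\frac{E\log a_1}{\Lambda^6}=O(\Lambda^{-4})=O(1/N).
\]
So~\eqref{eq:hashcost} gives $E(T)\le E\,\sigma(u)+O(1)$, as required.

For a general source of finite entropy, rename its $k$-th most likely letter $2k$, and give distinct odd names to the letters of probability zero. Applying an injection to the letters before sampling preserves fairness. The $k$-th largest probability is at most $1/k$, so the renamed source has $E\log a_1\le H+\log2$, and the previous case applies. The statement on power laws follows from Lemma~\ref{lem:poisson}.
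\end{proof}

\subsection*{Two worked examples}

\emph{Example 1: infinite entropy.} Let $\pi_i\sim C/(i\log^2i)$. Then $P(\log(1/\pi_{a_1})>v)\sim C/v$. Integrating over $0\le v\le\log u$ gives $H^{[u]}\sim C\log\log u$. By Theorem~\ref{thm:A},
\[
 \Eopt(\bfpi)\sim\frac{\log m}{C\log\log\log m}.
\]

\emph{Example 2: inverse squares.} Integrating the Poisson probabilities term by term gives
\[
 A_f-A_0=\sum_{k\ge1}f(k)\,\frac{\Gamma(k-1/\gamma)}{\gamma\,k!}.
\]
Together with $A_r=\gamma A_0$, this determines all three constants. For $\gamma=2$ their numerical values are $A_0\approx2.74$, $A_\iota\approx3.83$ and $A_r\approx5.49$. The optimal redundancy on $\pi_i\propto i^{-2}$ thus has order $\sqrt{\log m}$, and evenness doubles it.

\section{A Ramsey Obstruction to Universal Optimality}
\label{sec:ramsey}

This section proves Theorem~\ref{thm:D}. Throughout, $\pi_i\sim Ci^{-\gamma}$ and $t=\Lambda/H$. The upper bound comes from the comparison sampler.

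\begin{proof}[Proof of Theorem~\ref{thm:D}(b)]
The rule~\eqref{eq:comparison} satisfies $\sigma(u)\le\tau\le\sigma_c(u)$, and its law is unchanged by renaming the letters. By~\eqref{eq:hashcost} and Lemma~\ref{lem:conc}, $E(T)\le E(\tau)+O(1)$. Moreover
\[
 u-r(\tau)\le G_\iota(S_\tau)\le u+2+\log\tau .
\]
The left inequality follows from $G_\iota\ge G_r$ and~\eqref{eq:logc}. The right one follows from $G_\iota(S_{\tau-1})<u$ and~\eqref{eq:increment}. So~\eqref{eq:passage2} applies with $f=\iota$, and Lemma~\ref{lem:poisson} gives the result with $A'=A_\iota$.
\end{proof}

For the lower bound, fix one fair sampler for each $m$, and put
\[
 k_m=\bigl\lceil(4Ct)^{1/\gamma}\bigr\rceil,\qquad n_m=\lceil2t\rceil .
\]
The \emph{response} of a sampler to a word is its label if it is a stopping word, and $0$ otherwise. Two words are \emph{$k$-equivalent} if they have the same order view and each of the letters $1,\dots,k$ occupies the same positions in both. We choose names so that the samplers can only compare the rare letters.

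\begin{lemma}\label{lem:ramsey}
There is an increasing injection $\phi\colon I\to I$ such that, for every $m$, the $m$-th sampler has the same response to $\phi(w)$ and $\phi(w')$ whenever $w,w'$ are $k_m$-equivalent words of length at most $n_m$.
\end{lemma}

\begin{proof}
Ramsey's theorem~\cite{ramsey} states that any finite coloring of the $\ell$-element subsets of an infinite set is constant on the $\ell$-element subsets of some infinite subset.

Start with $\phi(1)=1$ and $U_0=I$. Suppose that $\phi(1),\dots,\phi(k)$ and an infinite set $U_{k-1}$ have been chosen. Only finitely many $m$ have $k_m=k$. For each of them and each $\ell\le n_m$, consider the sets $\{i_1<\dots<i_\ell\}\subset U_{k-1}$ with $i_1>\phi(k)$. Color such a set by the table of responses of the $m$-th sampler to all words of length at most $n_m$ in the letters $\phi(1),\dots,\phi(k),i_1,\dots,i_\ell$, each letter being identified by its place in this list.

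These are finitely many finite colorings. Hence all are constant on some infinite set $U_k\subset U_{k-1}\cap(\phi(k),\infty)$. Put $\phi(k+1)=\min U_k$ and continue. Every $\phi(i)$ with $i>k$ lies in $U_k$, which proves the lemma.
\end{proof}

From now on let $T$ be the stopping time of the $m$-th sampler on the input $\phi(a_1),\phi(a_2),\dots$. This defines a fair sampler whose cost on $\bfpi$ is that of the original sampler on $\bfpi^\phi$.

For a count vector $x$, let $K_1(x)$ be the number of letters $i>k_m$ with $x_i=1$, and $K_2(x)$ the number with $x_i\ge2$. Put
\[
 D(x)=(\log2)\,\bigl(K_1(x)-K_2(x)-1\bigr)^+ .
\]
For this sampler, the barrier of Lemma~\ref{lem:barrier} rises by $D$.

\begin{lemma}\label{lem:runs}
If a stopping word for $T$ has counts $x$ with $\abs x\le n_m$, then $\Hh(x)-D(x)\ge\Lambda$. For every count vector $x$ we have $\Hh(x)-D(x)\ge\log c(x)$.
\end{lemma}

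\begin{proof}
Let $w$ be the stopping word. List its distinct letters above $k_m$ in increasing order. Those that occur once form maximal runs in this list, of lengths $\ell_1,\dots,\ell_d$, with $\sum_j\ell_j=K_1$ and $d\le K_2+1$.

Fix a large integer $B$. Keeping the order of the list, allocate above $k_m$ one new letter for each repeated letter and a block of $B$ new letters for each run. Define a source $\bfth$ as follows. A letter $i\le k_m$ gets mass $x_i/\abs x$. The new letter for a repeated letter $i$ gets mass $x_i/\abs x$. Each letter of the $j$-th block gets mass $\ell_j/(B\abs x)$. The source is non-degenerate, since $w$ contains two different letters by Lemma~\ref{lem:barrier}.

Choose $\ell_j$ letters from the $j$-th block for each $j$, and substitute the new letters into $w$ in order. This produces $\prod_j\binom B{\ell_j}$ distinct words that are $k_m$-equivalent to $w$. By Lemma~\ref{lem:ramsey}, all are stopping words with the label of $w$. Fairness under $\bfth$ gives
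\[
 \frac1m\ \ge\ e^{-\Hh(x)}\prod_{j=1}^d\binom B{\ell_j}\Bigl(\frac{\ell_j}B\Bigr)^{\ell_j}
 \ \xrightarrow[B\to\infty]{}\ e^{-\Hh(x)}\prod_{j=1}^d\frac{\ell_j^{\ell_j}}{\ell_j!}.
\]
Since $\ell^\ell/\ell!\ge2^{\ell-1}$, the last product is at least $2^{K_1-d}\ge e^{D(x)}$. This proves the first assertion.

For the second, we may assume $K_1\ge1$. Merge the $K_1$ letters it counts into a single letter, obtaining a count vector $x'$. By~\eqref{eq:logc},
\[
 \Hh(x)-\log c(x)=\Hh(x')-\log c(x')+\log\frac{K_1^{K_1}}{K_1!}\ge(K_1-1)\log2\ge D(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}(a)]
Let $\rho=\min\{s:\Hh(S_s)-D(S_s)\ge\Lambda\}$. Lemma~\ref{lem:runs} gives $T\ge\min(\rho,n_m)$ and $\sigma(\Lambda)\le\rho\le\sigma_c(\Lambda)$. Hence $E(T)\ge E(\rho)-o(1)$ by Lemma~\ref{lem:conc}.

Take $\rho'$ from Proposition~\ref{prop:passage}. The variable $\Hh(S_{\rho'})-D(S_{\rho'})$ is nonnegative, and it is at least $\Lambda$ when $\rho=\rho'$. So~\eqref{eq:passage1} with $f=0$ yields
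\begin{equation}\label{eq:gap}
 H\,E(T)-\Lambda\ \ge\ (1+o(1))\,b_0(t)+E\,D(S_{\rho'})-O(1).
\end{equation}

For $i>k_m$ put $X_i=S_{\rho'}(i)$ and $\lambda_i=t\pi_i$. Uniformly in these $i$,
\[
 \lambda_i\le\tfrac14+o(1),\qquad E(X_i)=(1+o(1))\lambda_i,\qquad E\,X_i(X_i-1)\le(1+o(1))\lambda_i^2 .
\]
The last bound comes from comparing $X_i$ with the count at the largest possible value of $\rho'$. Every integer $k\ge0$ satisfies $\mathbf 1[k=1]-\mathbf 1[k\ge2]\ge k-\frac32k(k-1)$. Therefore
\[
 E\,D(S_{\rho'})\ge\bigl(\tfrac58\log2-o(1)\bigr)\sum_{i>k_m}\lambda_i-\log2,
 \qquad
 \sum_{i>k_m}\lambda_i\sim\frac{k_m}{4(\gamma-1)}\ge\frac{(Ct)^{1/\gamma}}{4(\gamma-1)} .
\]
Since $\frac5{32}\log2>\frac1{10}$, the result follows from~\eqref{eq:gap} and Lemma~\ref{lem:poisson}.
\end{proof}

\section{Open Problems and Future Directions}

The results leave three questions open.

\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=*]
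\item \textbf{The exact price of unknown names.} Theorem~\ref{thm:D} places the extra constant for the worst relabelling between $1/(10(\gamma-1))$ and $3/(\gamma-1)$. What is its value? One approach is to estimate the largest probability that a source can give to a typical order view.

\item \textbf{The growth of bad names.} Theorem~\ref{thm:B} charges about $\log\log M$ for letters up to $M$, while Lemma~\ref{lem:ramsey} gives no bound on $\phi$. How fast must $\phi$ grow to force a loss in the leading constant?

\item \textbf{Running time.} The map $F$ of Lemma~\ref{lem:hash} can be found by a finite search, but we have no efficient description of it. Can the optimal redundancy on power laws be reached in expected time polynomial in $\log m$?
\end{enumerate}

\end{document}
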